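# Comparison, existence, and optimality for the Hamilton–Jacobi–Bellman–Isaacs equation of rationally inattentive river management under arbitrary uncertainty aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ergodic Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation that Yoshioka and Tsujimura derived for sediment replenishment, with a subcritical self-exciting discharge and a bounded monotone transport rate. Their comparison theorem concerns bounded Hölder continuous potentials, a Lipschitz transport rate, and small uncertainty aversion. We prove comparison for every level of uncertainty aversion, without the Hölder and Lipschitz assumptions, when the equation at zero storage is tested along that boundary. Our potentials have bounded oscillation in the storage and the Erlang phase, may jump on part of the boundary, and may grow linearly in the discharge below an explicit slope. In this class the potential is unique up to a constant. A solution exists exactly when the storage can be emptied in finite time or the starvation penalty is continuous. It yields the value and optimal controls of the game without classical regularity or an invariant measure. The larger class is needed: the potential is discontinuous whenever the penalty is, and it grows logarithmically when replenishment is worthwhile and large floods flush the storage quickly.

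**Keywords:** Ergodic control; Erlangization; Continuous-state branching with immigration; Viscosity solution; Model uncertainty

## 1. Introduction

### 1.1 Sediment replenishment under uncertainty

Dams cut off the supply of sediment to the reaches below them, and managers respond by placing sediment in the river. Inspections are costly, so the manager must decide both how much to supply and when to look again. Models with random observation times have been studied under discounted and long-run criteria [2–4]. Yoshioka and Tsujimura [1] combined adaptive Erlang waiting times, a self-exciting discharge, and entropy-penalized model uncertainty in the sense of [5]. Their optimality equation is a degenerate nonlocal system with an exponential nonlinearity and an unbounded jump intensity.

### 1.2 Known results for the HJBI equation

Proposition 2 of [1] orders the constants of a viscosity sub-solution and a super-solution. The potentials must be bounded, uniformly continuous, and sufficiently Hölder continuous in the discharge. The transport rate must be Lipschitz in the discharge, and the uncertainty aversion $\psi$ must be small. Proposition 1 of [1] identifies the constant with the value of the game, assuming a bounded classical solution and a unique invariant measure under every control. Neither result produces a solution or gives uniqueness of the potential. We know of no later work that does so for this equation.

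### 1.3 Related nonlocal and ergodic problems

The viscosity theory of [6] has been extended to state-dependent jumps, for resolvent equations with bounded solutions [7] and for equations with superlinear gradient terms [8]. Nonlocal ergodic problems on unbounded domains have been solved using ellipticity [9] or a coercive gradient term [10]. Neither is available in the storage variable here, and our coefficients may jump at zero storage.

Ergodic impulse control at signal times was treated without uncertainty in [11], and risk-sensitive impulse control in [12]. Our game does not reduce to the latter, because nature distorts the discharge but not the observation clock. A recent robust ergodic problem [13] is one-dimensional, with compound Poisson jumps and bounded distortions.

### 1.4 Objectives and contributions

We keep the standing assumptions of [1] on the coefficients and allow every $\psi\ge0$. Solutions are understood in the class specified in **Section 3.1**.

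**(i) Optimality:** Any viscosity solution gives the value and optimal controls (**Proposition 1**).

**(ii) Uniqueness:** Comparison holds without Hölder, Lipschitz, or smallness assumptions. A strong maximum principle determines the potential up to a constant (**Proposition 2**).

**(iii) Existence:** We give a necessary and sufficient condition for solvability (**Proposition 3**). The application in [1] satisfies it, although that application has no continuous classical solution.

**(iv) Growth:** Under a flushing condition we find the exact logarithmic growth of the potential. In an explicit parameter range, our bound on the slope of potentials is sharp (**Proposition 4**).

The proofs use several known tools: the exponential transformation [14], doubling of variables [6, 15], the link between viscosity solutions and resolvents [16], half-relaxed limits [17], and entropy duality [18]. The steps specific to this problem are the analysis of the depletion time (Lemma 2), a weighted maximum principle (Lemma 4), and the use of monotonicity in place of equicontinuity estimates. The proofs are in **Appendix A**. **Appendix B** concerns the boundary condition.

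## 2. Mathematical model

### 2.1 System dynamics

The discharge $Q$ and the storage $S$ take values in $E=[0,\infty)\times[0,\bar S]$. We call $E_+=\{s>0\}$ and $E_0=\{s=0\}$ the two *strata* of $E$. Between interventions,

$$dQ_t=-\rho(Q_t-\underline Q)dt+\int_0^\infty\!\!\int_0^{Q_{t-}+A}z\,N(dz,du,dt),\qquad dS_t=-F(Q_t,S_t)dt. \tag{1}$$

Here $N$ is a Poisson random measure with intensity $\nu(dz)\,du\,dt$, and $\nu(dz)=az^{-1-\alpha}e^{-bz}dz$. We assume $a,b,\underline Q>0$, $A\ge0$, $\alpha\in[0,1)$, and

$$\rho>M_1:=\int_0^\infty z\,\nu(dz). \tag{2}$$

The rate $F\ge0$ is bounded, non-decreasing in each variable, continuous on $E_+$, and zero on $E_0$. On $E_+$ it is positive exactly when $q$ exceeds a threshold $\hat Q>0$.

Put $\Lambda(\theta)=\int(e^{\theta z}-1)\nu(dz)$ and

$$\theta_*=\sup\{\theta\in(0,b):\Lambda(\theta)<\rho\theta\},\qquad Q_*=\inf\Big\{q:\int_0^{\bar S}\frac{ds}{F(q,s)}<\infty\Big\}. \tag{3}$$

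By (2), $\theta_*>0$. The storage can be emptied in finite time exactly when $Q_*<\infty$. Set

$$\Gamma=\begin{cases}[Q_*,\infty)&(Q_*\le\underline Q),\\ (Q_*,\infty)&(\underline Q<Q_*<\infty),\\ [0,\infty)&(Q_*=\infty).\end{cases} \tag{4}$$

### 2.2 Erlangization

Let $\Pi$ be a Poisson clock of rate $\lambda=1/W$, independent of $N$. The full state is the right-continuous process $Y=(Q,S,l)$ in $\Omega=E\times\{1,\dots,\bar L\}$. A ring of the clock lowers a phase $l\ge2$ by one. A ring in phase $1$ is an observation time $\tau_k$. The manager then selects a new phase and an amount $\eta_k\in[0,\bar S]$, and the storage becomes $(S+\eta_k)\wedge\bar S$. A *strategy* $\pi$ specifies these decisions as Borel functions of the observations made so far.

### 2.3 Model uncertainty

Nature multiplies the jump intensity of $Q$ by a positive field $\phi_t(z)$. This field is predictable for the filtration of $(N,\Pi)$, as the feedback formula (21) of [1] requires. Let $Z$ be the stochastic exponential of the integral of $\phi-1$ against the compensated jump measure of $Q$.

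We call $\phi$ *admissible* if $Z$ is a martingale and $\mathbb D_T=\mathbb E[Z_T\ln Z_T]$ is finite for all $T$. This replaces the sufficient conditions imposed in [1]; see Remark 2. Under $\mathbb Q=Z_T\mathbb P$ the clock keeps its law on $[0,T]$, because $Z$ and $\Pi$ have no common jumps.

### 2.4 Objective functional and effective Hamiltonian

The penalty $f\ge0$ is bounded, non-increasing, and continuous on $(0,\bar S]$. An observation costs $o>0$. A replenishment costs $C(\eta)=c_1\eta+c_0\chi_{\{\eta>0\}}$, where $c_0,c_1>0$ and $\chi$ denotes an indicator. With $J_T=\int_0^Tf(S_t)dt+\sum_{\tau_k\le T}(o+C(\eta_k))$, set

$$J(\pi,\phi)=\limsup_{T\to\infty}\frac1T\Big(\mathbb E_{\mathbb Q}[J_T]-\frac{\mathbb D_T}{\psi}\Big),\qquad H=\inf_\pi\sup_\phi J(\pi,\phi). \tag{5}$$

For $\psi=0$, only $\phi\equiv1$ is allowed and the entropy term is absent. We do not assume that $H$ is independent of $Y_0$.

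### 2.5 HJBI equation

Write $e_\psi(x)=(e^{\psi x}-1)/\psi$, $e_0(x)=x$, and $\Delta_zu(q,\cdot)=u(q+z,\cdot)-u(q,\cdot)$. The HJBI equation for $(h,\Phi)$ is

$$h+\mathbb L\Phi+\mathbb M\Phi-f=0\quad\text{in }\Omega, \tag{6}$$

where

$$\mathbb L\Phi=\rho(q-\underline Q)\partial_q\Phi+F\,\partial_s\Phi-(q+A)\int_0^\infty e_\psi(\Delta_z\Phi)\,\nu(dz), \tag{7}$$

and $\mathbb M\Phi=\lambda(\Phi-\mathbb I\Phi)$ with

$$\mathbb I\Phi(q,s,l)=\begin{cases}\Phi(q,s,l-1)&(l\ge2),\\ \inf_{i,\eta}\{\Phi(q,(s+\eta)\wedge\bar S,i)+o+C(\eta)\}&(l=1).\end{cases} \tag{8}$$

## 3. Mathematical analysis

The assumptions of Section 2 are in force and $\psi\ge0$ is arbitrary. The letter $K$ denotes constants that may change from line to line.

### 3.1 Viscosity solutions

**Definition 3.1.** *The class $\mathcal B$ consists of the functions $u:\Omega\to\mathbb R$ such that $u$ and $\mathbb Iu$ are Borel and, for some $K,\kappa\ge0$ with $\psi\kappa<\theta_*$,*

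$$|u(q,s,l)-u(q,s',l')|\le K,\qquad |u(q,s,l)|\le K+\kappa q. \tag{9}$$

*The class $\mathcal C$ consists of those $u\in\mathcal B$ for which $u$ and $\mathbb Iu$ are continuous on each stratum, and $u$ is continuous as a function on $E$ at each point of $\Gamma\times\{0\}$.*

Every continuous function satisfying (9) belongs to $\mathcal C$. In particular, all the potentials considered in [1] do.

**Definition 3.2.** *A pair $(h,u)\in\mathbb R\times\mathcal C$ is a viscosity sub-solution (resp., super-solution) if the following holds. Let $x=(q,s)$, $\delta>0$, and let $\varphi$ be smooth. If $x$ maximizes (resp., minimizes) $u(\cdot,l)-\varphi$ among the points of its own stratum within distance $\delta$, then at $(x,l)$*

$$h+\rho(q-\underline Q)\partial_q\varphi+F\partial_s\varphi-(q+A)\Big(\int_0^\delta e_\psi(\Delta_z\varphi)\,d\nu+\int_\delta^\infty e_\psi(\Delta_zu)\,d\nu\Big)+\mathbb Mu-f\le0 \tag{10}$$

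*(resp., $\ge0$). A viscosity solution is a pair with both properties.*

The inequality for a smaller $\delta$ implies that for a larger one, so small $\delta$ suffice. Pointwise sub- and super-solutions in $\mathcal C$ are viscosity ones, because the drift does not point outward at $q=0$ or at $s=\bar S$.

***Remark 1*** At $s=0$, Definition 3.1 of [1] tests over a half-ball, whereas we test along $E_0$. If $f(0+)=f(0)$, the definitions agree for the potentials of [1]. If $f$ jumps at zero, the half-ball test can be vacuous, and comparison then fails under a literal reading of that definition. Both facts are shown in **Appendix B**.

### 3.2 Optimality by verification

***Proposition 1***

*Let $(h,\Phi)$ be a viscosity solution. Then $H=h$ for every initial state. The feedback*

$$\phi_t^*(z)=\exp\big(\psi\,\Delta_z\Phi(Y_{t-})\big) \tag{11}$$

*is admissible against every strategy. There is a strategy $\pi^*$ whose $k$th decision attains the infimum in (8) within $2^{-k}$, and*

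$$J(\pi^*,\phi)\le h\le J(\pi,\phi^*) \tag{12}$$

*for all strategies $\pi$ and admissible $\phi$. If $f(0+)=f(0)$, then $\pi^*$ can be a stationary exact minimizer.*

***Remark 2*** The value is still $h$ if nature must also satisfy the integrability conditions (7)–(8) of [1]. This is proved in Appendix A.5.

### 3.3 Uniqueness

***Proposition 2***

*Let $(h_1,u)$ be a viscosity sub-solution and $(h_2,v)$ a viscosity super-solution. Then $h_1\le h_2$. If $h_1=h_2$, then*

$$\sup_\Omega(u-v)=(u-v)(q,0,1)\quad\text{for every }q>\underline Q. \tag{13}$$

*Hence (6) has at most one viscosity solution with $\Phi(0,0,1)=0$.*

***Remark 3*** For bounded $u,v$ with the continuity required in Definition 3.1, the inequality $h_1\le h_2$ holds even without (2). This is proved in Appendix A.3.

### 3.4 Existence

***Proposition 3***

*Equation (6) has a viscosity solution $(h,\Phi)$ if and only if*

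$$Q_*<\infty\quad\text{or}\quad f(0+)=f(0). \tag{14}$$

*In that case $\Phi$ is non-decreasing in $q$, non-increasing in $s$, and*

$$-K\le\Phi(q,s,l)\le K+K\ln(1+q). \tag{15}$$

*Moreover, $\Phi$ is continuous on $\Omega$ if and only if $f(0+)=f(0)$.*

***Remark 4*** If (14) fails, a positive storage never vanishes. Then $H$ is the constant of the equation in which $f(0)$ is replaced by $f(0+)$ (Appendix A.5). Thus $H$ is characterized in every case.

### 3.5 Growth of the potential

Set $H_0=f(0)+o/(\bar LW)$. This is the cost of leaving the storage empty and observing as rarely as possible.

***Proposition 4***

*(i) Assume (14). Then $0\le H\le H_0$ and $\limsup_{q\to\infty}\Phi/\ln q\le(H_0-H)/(\rho-M_1)$. If in addition*

$$\int_0^{\bar S}\frac{f(0)-f(s)}{F(r,s)}\,ds\le c_0\quad\text{for some }r>\hat Q, \tag{16}$$

*then, uniformly in $(s,l)$,*

$$\lim_{q\to\infty}\frac{\Phi(q,s,l)}{\ln q}=\frac{H_0-H}{\rho-M_1}. \tag{17}$$

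*(ii) Let $\psi>0$ and $M_1>\alpha\rho$. There are smooth pointwise sub-solutions $(h_1,u)$ with arbitrarily large $h_1$, where $u=u(q)$ and $u(q)/q\to\theta_*/\psi$. Hence comparison fails at the slope $\theta_*/\psi$.*

## 4. Application

Section 5 of [1] uses $f=\chi_{\{s=0\}}$ and a rate of the form $F=F_0(q)\chi_{\{s>0\}}$. Here $Q_*=\hat Q$, so Propositions 1–3 apply for every $\psi$. The potential is discontinuous. The reason is that, at a discharge below $\hat Q$, even a tiny storage postpones the penalty until the next flood. Consequently, the continuous classical solution assumed in Proposition 1 of [1] does not exist for these coefficients.

In this example, (16) reads $\bar S/F_0(r)\le c_0$. It says that a large flood removes a full storage before the fixed cost is recovered. If it holds and $H<H_0$, then (17) shows that the potential is also unbounded.

## 5. Conclusions

Under the standing assumptions of the model and condition (14), the HJBI equation has exactly one normalized solution in $\mathcal C$ for every uncertainty aversion, and this solution solves the game. Its possible jump at zero storage and its logarithmic growth should be taken into account when the domain is truncated and discretized. We have not addressed convergence of the finite difference scheme of [1] or the limit $\bar L\to\infty$.

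## Appendix A

### A.1 The uncontrolled process

Let $X^x=(Q,S)$ solve (1) from $x$, using the same $N$ for all $x$. We use two published facts.

- The discharge equation has a pathwise unique, non-explosive strong solution, and solutions are ordered like their initial values [19].
- A driftless subordinator $\xi$ satisfies $\xi_t/t\to0$ a.s. as $t\downarrow0$, and $\mathbb P(\xi_t<\varepsilon)>0$ for all $t,\varepsilon>0$ [20].

While $Q$ stays below a fixed level, its accumulated jumps are dominated by such a subordinator. Since $\nu$ is infinite and $Q_t>0$ for $t>0$, the discharge jumps in every time interval.

Denote the generator and the resolvent of $X$ by

$$\mathbb Gw=-\rho(q-\underline Q)\partial_qw-F\partial_sw+(q+A)\int\Delta_zw\,d\nu,\qquad R_\mu g(x)=\mathbb E\int_0^\infty e^{-\mu t}g(X^x_t)\,dt.$$

Put $m_0=\rho(\underline Q+A)$ and $\mu_0=bm_0$. We always take $\mu>\mu_0$. A Borel function is *tame* if it is $O(e^{\theta q})$ for some $\theta<\theta_*$.

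A *target set* is $O=I\times\{0\}$ if $Q_*<\infty$, and $O=I\times[0,\varepsilon]$ if $Q_*=\infty$. Here $I\subset(\underline Q,\infty)$ is a nonempty bounded open interval and $\varepsilon>0$.

**Lemma 1.**

*(a) If $q\le q'$ and $s\ge s'$, then $Q\le Q'$ and $S\ge S'$, with $Q<Q'$ if $q<q'$. If $x_n\to x$, then $X^{x_n}\to X^x$ locally uniformly, a.s.*

*(b) Let $0<\theta<\theta_*$ and $c_\theta=\rho\theta-\Lambda(\theta)>0$. Then $e^{\theta(Q_t-m_0t)}$ is a supermartingale, and*

$$R_\mu\big[(\mu-\mu_0+c_\theta q)e^{\theta q}\big]\le e^{\theta q}. \tag{18}$$

*For tame $g$ and $x$ in a bounded set, the variables $\sup_te^{-\mu_0t}|g(X^x_t)|$ have a common integrable bound.*

*(c) For every target set $O$, the function $R_\mu\chi_O$ is bounded away from zero on bounded sets.*

*Proof.* (a) The process $e^{\rho t}(Q'_t-Q_t)$ is non-decreasing, with mean $(q'-q)e^{M_1t}$. This gives the claims about $Q$.

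The storage is obtained by solving its equation until it reaches zero, where it stays. Monotonicity of $F$ makes $(S'-S)^+$ non-increasing, which gives uniqueness and ordering. Where $|S^n-S|>\varepsilon$, it also gives

$$\frac d{dt}|S^n-S|\le\sup_{\sigma\ge\varepsilon}|F(Q^n_t,\sigma)-F(Q_t,\sigma)|.$$

The right side tends to zero locally uniformly, so $S^n\to S$. In particular, $X$ is a strong Markov process.

(b) We have $\mathbb Ge^{\theta q}\le(\theta m_0-c_\theta q)e^{\theta q}$. Localization and Fatou's lemma give the first two claims. The last follows from (a) and the maximal inequality for the supermartingale with a slightly larger exponent.

(c) Choose $r>\max\{\hat Q,\sup I\}$, with $r>Q_*$ if $Q_*<\infty$. There is $T$ such that $\inf_{[1,T]}Q>r$ forces $S_T=0$ (resp., $S_T\le\varepsilon$), whatever the initial storage. Thus

$$R_\mu\chi_O(q,s)\ge\mathbb E\Big[\chi_{\{\inf_{[1,T]}Q>r\}}\int_T^\infty e^{-\mu t}\chi_I(Q_t)\,dt\Big].$$

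The right side is lower semicontinuous in $q$, by (a) and Fatou's lemma. It is also positive. Indeed, one large jump before time $1$ produces the event in the indicator. If the jumps during a long period after $T$ have a small sum, then $Q$ descends into $I$, as it has no negative jumps. ∎

Let $T_\varepsilon=\inf\{t:S_t\le\varepsilon\}$, so that $T_0$ is the depletion time.

**Lemma 2.**

*(a) If $s>0$, then $Q_{T_0-}=Q_{T_0}\in\Gamma$ a.s. on $\{T_0<\infty\}$.*

*(b) Let $x_n\to x$. Suppose that all these points lie in one stratum, or that $Q_*<\infty$ and $x\in\Gamma\times\{0\}$. Then a.s., for each $t\ne T_0^x$, the point $X_t^{x_n}$ lies in the stratum of $X^x_t$ for large $n$.*

*Proof.* (a) By (3), a positive storage cannot vanish during a bounded period on which $Q\le r<Q_*$. So $T_0=\infty$ if $Q_*=\infty$. Otherwise $Q_{T_0-}\ge Q_*$ on $\{T_0<\infty\}$. The times $T_\varepsilon$ announce $T_0$, so $T_0$ is predictable and $Q$ does not jump there. It remains to exclude $Q_{T_0}=Q_*$ when $Q_*>\underline Q$.

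We first show that $Q>Q_*$ just before $T_0$. Started at $Q_*$, the discharge satisfies $(Q_t-Q_*)/t\to-\rho(Q_*-\underline Q)$. Hence $Q_t\le Q_*-ct$ on a random interval $[0,\zeta)$, with $c,\zeta>0$. By Lemma 1(a), $T_0\ge\zeta$ for every starting point with $q\le Q_*$ and $s>0$.

Put $\gamma_n=\inf\{t:Q_t\le Q_*,\ S_t\le1/n\}$. The strong Markov property gives

$$\mathbb P(\gamma_n<T_0<\gamma_n+\varepsilon)\le\mathbb P(\zeta<\varepsilon).$$

On the event $\{\gamma_n<T_0<\infty\text{ for all }n\}$ we have $\gamma_n\uparrow T_0$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that this event is null. So, a.s. on $\{T_0<\infty\}$, we have $Q>Q_*$ on $[t,T_0)$ for some rational $t<T_0$.

Let $\tau=\inf\{t:Q_t\le Q_*\}$. By the Markov property at rational times, it suffices to prove that

$$P(q,s):=\mathbb P_{q,s}(T_0=\tau<\infty)=0\qquad(q>Q_*,\ s>0).$$

Raising $q$ does not increase $T_0$, and it strictly increases a finite $\tau$. For fixed $s$, these events are therefore a.s. disjoint for different $q$. So $P(\cdot,s)$ vanishes outside a countable set.

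Let $\sigma_n$ be the time of the first jump larger than $1/n$. The size of this jump has a density and is independent of $X_{\sigma_n-}$. Thus $P(X_{\sigma_n})=0$ a.s. on $\{\sigma_n<T_0\wedge\tau\}$. It follows that $P(q,s)\le\mathbb P(\sigma_n\ge T_0\wedge\tau)\to0$.

(b) For $t<T_0^x$, use Lemma 1(a). The case where all the points lie in $E_0$ is trivial. Otherwise let $t>T_0^x$, so that $Q_*<\infty$ and $Q_{T_0}\in\Gamma$.

Then $Q\ge r>Q_*$ on some subinterval of $(T_0,t)$. If $Q_{T_0}>Q_*$, this follows from right-continuity. If $Q_{T_0}=Q_*\le\underline Q$, it holds because $e^{\rho t}(Q_t-Q_*)$ is strictly increasing. On that subinterval, $Q^{x_n}\ge(r+Q_*)/2$ eventually and $S^{x_n}\to0$. By (3), $S^{x_n}$ vanishes within it for large $n$. ∎

### A.2 Mild formulation

Viscosity inequalities for $\mathbb G$ are understood as in Definition 3.2.

**Lemma 3.** *Let $w,g$ be tame functions on $E$.*

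*(a) If $w=R_\mu(\mu w-g)$, then $w(X_t)-\int_0^tg(X_r)dr$ is a right-continuous martingale, and the identity holds for every $\mu>\mu_0$. If also $w,g$ are continuous on each stratum, then $\mathbb Gw=g$ in the viscosity sense.*

*(b) Let $w,g$ be continuous on each stratum, and let $w$ be continuous at the points of $\Gamma\times\{0\}$. If $\mathbb Gw\ge g$ in the viscosity sense, then $w\le R_\mu(\mu w-g)$. The same holds with both inequalities reversed.*

*Proof.* (a) The first assertion is the usual martingale property of resolvents. Integrability comes from Lemma 1(b).

Suppose that $\varphi$ touches $w$ from above at $x$ in a $\delta$-ball of its stratum. Let $\hat\varphi$ equal $\varphi$ in this ball and $w$ elsewhere. Let $\sigma$ be the exit time from a smaller ball, which is kept away from $E_0$ if $x\in E_+$. Dynkin's formula gives

$$\mathbb E\int_0^{t\wedge\sigma}(\mathbb G\hat\varphi-g)(X_r)\,dr\ge0.$$

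Since $\nu$ has no atoms, $\mathbb G\hat\varphi$ is continuous at $x$ within the stratum. Divide by $t$ and let $t\downarrow0$. Test functions from below are treated in the same way.

(b) *Step 1.* Let $w,k$ be tame, continuous on $E$, and zero on $E_0$. Suppose that $\mu w-\mathbb Gw\le k$ on $E_+$ in the viscosity sense. We claim that $w\le R_\mu k$.

By Lemma 1, $R_\mu k$ is tame, continuous, and zero on $E_0$. By (a), it solves the corresponding equation. Take $\theta<\theta_*$ larger than the growth exponents, and for $\beta>0$ put

$$w_1=w-\beta e^{\theta q},\qquad w_2=R_\mu k+\beta e^{\theta q}.$$

These are a sub-solution and a super-solution. Suppose that $M=\sup(w_1-w_2)>0$, and let $(x_1,x_2)$ maximize

$$w_1(x_1)-w_2(x_2)-\frac{(q_1-q_2)^2}{2\varepsilon^2}-\frac{(s_1-s_2)^2}{2\gamma^2}.$$

The maximizers remain in a compact set, with $|q_1-q_2|\le K\varepsilon$ and $|s_1-s_2|\le K\gamma$. For small $\varepsilon,\gamma$ they stay away from $E_0$, where $w_1-w_2<0$.

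Let $p=(q_1-q_2)/\varepsilon^2$ and $\delta\le\varepsilon$. Subtracting the two viscosity inequalities, and dropping the term $\rho(q_1-q_2)p\ge0$, gives

$$\mu M+\big(F(x_1)-F(x_2)\big)\frac{s_1-s_2}{\gamma^2}\le k(x_1)-k(x_2)+(q_1+A)I_1-(q_2+A)I_2, \tag{19}$$

where, with the plus sign for $i=1$,

$$I_i=\int_0^\delta\Big(pz\pm\frac{z^2}{2\varepsilon^2}\Big)d\nu+\int_\delta^\infty\Delta_zw_i(x_i)\,d\nu.$$

Maximality gives $\Delta_zw_1(x_1)\le\Delta_zw_2(x_2)$. Hence $I_1-I_2\le\varepsilon^{-2}\int_0^\delta z^2d\nu$.

Moreover, $\Delta_zw_1(x_1)$ and $-\Delta_zw_2(x_2)$ are each at most $K$ and at most $|p|z+z^2/(2\varepsilon^2)$. Since $|p|\le K/\varepsilon$, both $I_1$ and $-I_2$ are at most $K\int\min\{1,z/\varepsilon\}d\nu$. Therefore

$$(q_1+A)I_1-(q_2+A)I_2\le\frac{q_1\wedge q_2+A}{\varepsilon^2}\int_0^\delta z^2d\nu+K\int\min\{\varepsilon,z\}\,d\nu.$$

Let $\delta\to0$, and then $\varepsilon\to0$ along a subsequence with $x_i\to(\bar q,\bar s_i)$. The last bound tends to zero. The term containing $F$ in (19) has a non-negative limit, because $F(\bar q,\cdot)$ is non-decreasing. So $\mu M\le k(\bar q,\bar s_1)-k(\bar q,\bar s_2)$, which is impossible for small $\gamma$. Letting $\beta\to0$ proves the claim.

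*Step 2.* Return to the functions in (b). The argument of Step 1 in the single variable $q$ gives $w\le R_\mu(\mu w-g)$ on $E_0$.

Let $\vartheta(s)$ be smooth and non-decreasing, positive for $s>0$, and equal to $1$ for $s\ge\varepsilon$, with $\vartheta(0)=\vartheta'(0)=0$. Dividing test functions by $\vartheta$ shows that Step 1 applies to $\vartheta w$, with $k=\vartheta(\mu w-g)+F\vartheta'w$. For $s>\varepsilon$ this gives

$$w(x)\le\mathbb E\int_0^{T_0}e^{-\mu t}\vartheta(S_t)(\mu w-g)(X_t)\,dt+\mathbb E\int_0^{T_0}e^{-\mu t}w(X_t)\,d\big(-\vartheta(S_t)\big).$$

The last measure is carried by $[T_\varepsilon,T_0)$. Its mass is at most one, and equals one if $T_0<\infty$. By Lemmas 1(b) and 2(a), the last expectation tends to $\mathbb E[e^{-\mu T_0}w(X_{T_0});T_0<\infty]$ as $\varepsilon\to0$. The inequality on $E_0$ and the strong Markov property finish the proof. For the reversed inequalities, consider $(-w,-g)$. ∎

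For $u\in\mathcal B$ and bounded $h$, set

$$G_h[u]=h-f+\mathbb Mu,\qquad B_h[u]=\mu e_\psi(u)-e^{\psi u}G_h[u].$$

By (9), $G_h[u]$ is bounded and $B_h[u]$ is tame. Call $(h,u)$ a *mild sub-solution* if, in each phase,

$$e_\psi(u)\le R_\mu B_h[u]\quad\text{for all large }\mu. \tag{20}$$

Mild super-solutions and solutions are defined in the same way. Adding a constant to $u$ preserves these properties.

Since $\Delta_ze_\psi(u)=e^{\psi u}e_\psi(\Delta_zu)$, inequality (10) is the viscosity inequality $\mathbb Ge_\psi(u)\ge e^{\psi u}G_h[u]$. By Lemma 3, viscosity sub- and super-solutions are therefore mild ones, and mild solutions in $\mathcal C$ are viscosity solutions. This remains true when $h$ is a bounded continuous function of $q$.

For a mild solution, a fixed phase, and any constant $c$, Lemma 3(a) and the product rule show that

$$e_\psi\Big(u(X_t)-c-\int_0^tG_h[u](X_r)\,dr\Big)\quad\text{is a martingale.} \tag{21}$$

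### A.3 Proof of Proposition 2

**Lemma 4.** *Let $(h_1,u)$ be a mild sub-solution and $(h_2,v)$ a mild super-solution.*

*(a) If $h_1,h_2$ are bounded functions of $q$ and $h_1\ge h_2$ for large $q$, then $u-v$ is bounded above.*

*(b) If $h_1\ge h_2$ are constants, then $h_1=h_2$, and $\sup_\Omega(u-v)=\sup_O(u-v)(\cdot,1)$ for every target set $O$.*

*If $Q_*=\infty$, the same holds for functions defined only on $E_+$, with $O\cap E_+$ in place of $O$.*

*Proof.* Put $d=e_\psi(u)-e_\psi(v)$, $\omega=e^{\psi(u\wedge v)}$, and $D=B_{h_1}[u]-B_{h_2}[v]$. Then $d\le R_\mu D$.

Let $\tilde G$ equal $G_{h_1}[u]$ where $u\ge v$, and $G_{h_2}[v]$ elsewhere. Direct calculation gives

$$D=(\mu-\psi\tilde G)d-\omega\big(G_{h_1}[u]-G_{h_2}[v]\big).$$

By the mean value theorem, $\omega(u-v)$ equals $d$ times a factor in $[0,1]$. Hence

$$D=(\mu+\xi)d+\lambda\omega(\mathbb Iu-\mathbb Iv)-\omega(h_1-h_2),\qquad|\xi|\le K_1. \tag{22}$$

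Let $\bar d(q)=\sup_{s,l}d^+(q,s,l)$. We have $\mathbb Iu-\mathbb Iv\le\sup_{s,l}(u-v)^+$ and $e^{\psi v}(u-v)^+\le d^+$. The oscillation bound (9) for $v$ then gives $\omega(\mathbb Iu-\mathbb Iv)\le K\bar d$. Thus, for $\mu\ge K_1$,

$$D\le(\mu+K_2)\,\bar d\quad\text{wherever }h_1\ge h_2. \tag{23}$$

The constants $K_1,K_2$ depend neither on $\mu$ nor on a constant added to $v$.

*Step 1: large discharges.* Choose $\theta<\theta_*$ such that $d=O(e^{\theta q})$ whatever constant is added to $v$. Choose $\bar q$ such that $c_\theta\bar q-\mu_0\ge K_2+1$ and $h_1\ge h_2$ for $q>\bar q$.

Add a constant to $v$ so that $\sup_{q\le\bar q}(u-v)$ equals $-1$ in case (a) and $0$ in case (b). For large $\mu$, (22) gives $D\le0$ on $\{q\le\bar q\}$. In case (a) this uses the bound $d\le-\omega$ there.

Let $\beta=\sup_qe^{-\theta q}\bar d(q)<\infty$. By (23) and (18),

$$d\le(\mu+K_2)\,\beta\,R_\mu\big[e^{\theta q}\chi_{\{q>\bar q\}}\big]\le\frac{\mu+K_2}{\mu+K_2+1}\,\beta e^{\theta q}.$$

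So $\beta=0$, and $u\le v$ everywhere. This proves (a).

*Step 2: propagation of the maximum.* In case (b), put $y=-d\ge0$. For large $\mu$, (22) gives

$$y\ge R_\mu\big[y+\omega(h_1-h_2)+\lambda\omega(\mathbb Iv-\mathbb Iu)\big]. \tag{24}$$

All three terms in the bracket are non-negative. In some phase $l$, the function $y$ has infimum zero on a bounded set. By Lemma 1(c), each of the three terms then has infimum zero on $O$ in that phase.

Since $\inf_O\omega>0$, we get $h_1=h_2$. If $l\ge2$, the third term shows that $y(\cdot,l-1)$ has infimum zero on the bounded set $O$. Repeating the argument down to phase $1$ gives $\inf_Oy(\cdot,1)=0$, which proves (b).

If $Q_*=\infty$, neither $X$ nor an intervention leaves $E_+$. The proof therefore applies there unchanged. ∎

Lemma 4(b) excludes $h_1>h_2$. If $h_1=h_2$, shrink $O$ to the point $(q,0)$. The continuity required in $\mathcal C$ gives (13). Applying (13) to two solutions in both orders shows that their difference is constant. This proves Proposition 2. ∎

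For Remark 3, note that Lemmas 1(a) and 2 do not use (2). Lemma 3 holds for bounded $w,g$ and large $\mu$, with $1+q$ in place of $e^{\theta q}$. Suppose that $h_1>h_2$, and normalize $\sup_\Omega(u-v)=0$. Then (24) gives $y\ge(h_1-h_2)\inf\omega/\mu>0$, a contradiction.

### A.4 Proof of Proposition 3

Call a function *monotone* if it is non-decreasing in $q$ and non-increasing in $s$. Both $\mathbb I$ and $R_\mu$ preserve this property. For monotone $u$, the infimum in (8) may be restricted to rational $\eta$ and $\eta=\bar S$. Hence $\mathbb Iu$ is Borel whenever $u$ is.

*Step 1: the discounted equation.* Fix $\beta\in(0,1]$. Put $K_0=f(0)+\lambda o$ and $D_l=o+C(\bar S)+lWf(0)$. Let $\mathcal K$ be the set of monotone Borel functions $u:\Omega\to[0,K_0/\beta]$ with

$$u(q,s,l)\le m(q)+D_l,\qquad m(q):=\min_iu(q,\bar S,i).$$

For such $u$ we have $m\le\mathbb Iu(\cdot,l)\le m+D_{l-1}$; when $l=1$, take $\eta=\bar S$. Also $\mathbb Iu\le K_0/\beta+o$.

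Define

$$\Theta(x,r,c)=x+e_\psi^{-1}\Big(\frac{c-\beta x-\lambda(x-r)}\mu\Big),\qquad \mathcal Eu=e_\psi^{-1}\big(\mu R_\mu e_\psi(u)\big),$$

and set $\mathcal Tu=\mathcal E\,\Theta(u,\mathbb Iu,f)$. For large $\mu$, the function $\Theta$ is defined and non-decreasing in each variable on the bounded range that occurs. Since

$$\Theta(0,0,0)=0,\qquad\Theta(K_0/\beta,\,K_0/\beta+o,\,f(0))=K_0/\beta,$$

the function $\Theta(u,\mathbb Iu,f)$ takes values in $[0,K_0/\beta]$. Since $\lambda(D_l-D_{l-1})=f(0)$, it also satisfies

$$\Theta(m,m,0)\le\Theta(u,\mathbb Iu,f)\le\Theta(m+D_l,m+D_{l-1},f(0))\le\Theta(m,m,0)+D_l.$$

The map $\mathcal E$ preserves order and monotonicity, commutes with adding constants, and maps functions of $q$ to functions of $q$. Therefore $\mathcal T$ is an order-preserving map of $\mathcal K$ into itself.

The iterates of the constant $K_0/\beta$ decrease. Their limit $u_\beta\in\mathcal K$ is a fixed point, because $\mathbb I$ commutes with decreasing limits. The fixed-point equation says that $u_\beta$ is a mild solution with $h=\beta u_\beta$. Moreover, $|G_{\beta u_\beta}[u_\beta]|\le K_3$, with $K_3>0$ independent of $\beta$.

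*Step 2: a bound uniform in $\beta$.* For $p>0$, let $\varphi_p=p\ln(1+q)$. Dominated convergence gives

$$\lim_{q\to\infty}\mathbb L\varphi_p=p(\rho-M_1). \tag{25}$$

Choose $p$ and $\bar q$ with $\mathbb L\varphi_p\ge K_3$ for $q\ge\bar q$. Let $\tau=\inf\{t:Q_t\le\bar q\}$. The process $e_\psi(\varphi_p(Q_t)+K_3t)$, stopped at $\tau$, is a non-negative supermartingale. Hence $\mathbb E_q\,e_\psi(K_3\tau)\le e_\psi(\varphi_p(q))$.

The function $U(q)=u_\beta(q,0,1)-u_\beta(0,0,1)$ is bounded, non-negative, and non-decreasing. Stopping (21) at $\tau$, with dominated convergence, yields

$$e_\psi\big(U(q)-U(\bar q)\big)\le\mathbb E_q\,e_\psi(K_3\tau).$$

So $U\le U(\bar q)+\varphi_p$. Next, (21) started at $(0,0)$ and the inequality $e_\psi(x)\ge x$ give

$$\mathbb P_0(Q_1\ge\bar q)\,U(\bar q)\le\mathbb E_0U(Q_1)\le K_3.$$

This probability is positive. Thus $u_\beta-u_\beta(0,0,1)$ satisfies (15), uniformly in $\beta$.

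*Step 3: half-relaxed limits.* Choose $\beta_n\to0$ such that $\beta_nu_{\beta_n}(0,0,1)\to h\ge0$ and $u_n=u_{\beta_n}-u_{\beta_n}(0,0,1)$ converges at all rational points. Then $h_n=\beta_nu_{\beta_n}\to h$ boundedly and locally uniformly.

Let $\bar u(x,l)$ and $\underline u(x,l)$ be the largest and smallest limit points of $u_n(x_n,l)$, over sequences $x_n\to x$ within a stratum. These functions are monotone and belong to $\mathcal B$. Along any such sequence,

$$\mathbb I\underline u(x)\le\liminf\mathbb Iu_n(x_n)\le\limsup\mathbb Iu_n(x_n)\le\mathbb I\bar u(x). \tag{26}$$

The upper bound follows by fixing $(i,\eta)$. For the lower bound, take near-minimizers $(i_n,\eta_n)$. Pass to a subsequence on which $i_n$ is constant, $\eta_n$ converges, and $\eta_n$ is either always zero or always positive. The first case is immediate. In the second, replace $\eta_n$ by $\max\{\eta_n,\varepsilon\}$. By monotonicity this costs at most $c_1\varepsilon$, and the replenished points now converge within $E_+$. Let $n\to\infty$ and then $\varepsilon\to0$.

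For large $\mu$, the expression $\mu e_\psi(x)-e^{\psi x}(h-f+\lambda(x-r))$ increases in both $x$ and $r$ on the convex strip $|x-r|\le K$. Therefore (26) implies

$$B_h[\underline u](x)\le\liminf B_{h_n}[u_n](x_n)\le\limsup B_{h_n}[u_n](x_n)\le B_h[\bar u](x).$$

Apply Fatou's lemma to $e_\psi(u_n)=R_\mu B_{h_n}[u_n]$, using Lemmas 1(a), 1(b), and 2(b). It follows that $(h,\bar u)$ is a mild sub-solution and $(h,\underline u)$ is a mild super-solution.

*Step 4: the two limits agree.* Monotonicity and convergence at rational points give

$$\bar u(q,s,1)\le\underline u(q',s',1)\quad\text{if }q<q'\text{ and either }0<s'<s\text{ or }s=s'=0.$$

Suppose first that $Q_*<\infty$, and put $E'=E$. Let $I$ shrink to a continuity point $q_0>\underline Q$ of the monotone function $\underline u(\cdot,0,1)$. Then $\sup_O(\bar u-\underline u)(\cdot,1)\to0$.

Suppose next that $Q_*=\infty$, and put $E'=E_+$ and $\ell(q)=\underline u(q,0+,1)$. On $(q_1,q_2)\times(0,\varepsilon]$,

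$$(\bar u-\underline u)(\cdot,1)\le\ell(q_2)-\underline u(q_1,2\varepsilon,1). \tag{27}$$

This is arbitrarily small if $q_1,q_2$ are close to a continuity point $q_0>\underline Q$ of $\ell$ and $\varepsilon$ is then taken small.

In both cases, Lemma 4(b) gives $\bar u=\underline u=:\Phi$ on $E'$. So $\Phi$ is a monotone mild solution on $E'$, is continuous on each stratum of $E'$, and satisfies (15). Applying (26) to the constant sequence $\Phi$ shows that $\mathbb I\Phi$ is continuous on these strata too.

If $Q_*<\infty$, the identity $e_\psi(\Phi)=R_\mu B_h[\Phi]$ and Lemma 2(b) give continuity at $\Gamma\times\{0\}$. Then $\Phi\in\mathcal C$, and $(h,\Phi)$ is a viscosity solution.

*Step 5: continuous $f$.* Assume $f(0+)=f(0)$. Let $\Phi^*$ and $\Phi_*$ be the upper and lower semicontinuous envelopes on $E$ of $\Phi|_{E'}$.

Repeat Step 3 for the constant sequence $\Phi$, now allowing all sequences in $E'$ that converge in $E$. Since $f$ is continuous, Lemma 1(a) suffices in place of Lemma 2(b). Thus $\Phi^*$ is a mild sub-solution and $\Phi_*$ is a mild super-solution on $E$.

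If $Q_*<\infty$, they agree on any target set with $I\subset\Gamma$. If $Q_*=\infty$, their difference obeys the bound (27) on $(q_1,q_2)\times[0,\varepsilon]$. In both cases Lemma 4(b) gives $\Phi^*=\Phi_*$. This function is a viscosity solution that is continuous on $\Omega$.

*Step 6: discontinuous $f$.* Assume $f(0)>f(0+)$, and suppose that a viscosity solution $\Phi$ is continuous on $\Omega$. Then

$$B_h[\Phi]-\big(f(0)-f(0+)\big)e^{\psi\Phi}\chi_{E_0}$$

is continuous. By the mild equation and Lemma 1, so is

$$R_\mu\big[e^{\psi\Phi}\chi_{E_0}\big](q,s)=\mathbb E\int_{T_0}^\infty e^{-\mu t+\psi\Phi(Q_t,0,l)}\,dt.$$

Fix $q<\hat Q$. For $s=0$ we have $T_0=0$. For every $s>0$ we have $T_0\ge\inf\{t:Q_t>\hat Q\}>0$. So this function jumps at $(q,0)$, a contradiction.

Finally, when $Q_*=\infty$, every member of $\mathcal C$ is continuous on $\Omega$. Hence no solution exists if (14) fails. By Proposition 2, any solution differs from the constructed one by a constant, which completes the proof. ∎

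### A.5 Proof of Proposition 1

By Propositions 2 and 3, $\Phi$ is monotone and satisfies (15), and $h\ge0$. The infimum in (8) can be taken over a countable set, so a Borel strategy $\pi^*$ exists. If $f$ is continuous, the minimized function is lower semicontinuous and the action set is compact. A Borel exact minimizer then exists.

Fix a strategy and an initial state. Define

$$\Xi_t=\Phi(Y_t)-\Phi(Y_0)-\int_0^t\big(\Phi(Y_r)-\Phi(Y_{r-})\big)d\Pi_r-\int_0^tG_h[\Phi](Y_r)\,dr.$$

Condition on the clock and apply (21) between successive rings. This shows that $e_\psi(\Xi_t)$ is a martingale with mean zero. By (9),

$$|\Xi_t-\Phi(Y_t)|\le K(1+t+\Pi_t). \tag{28}$$

At a ring, the cost paid plus the jump of $\Phi(Y)$ equals $-W\,\mathbb M\Phi(Y_{r-})$ plus an excess. This excess is zero unless the ring is an observation. At the $k$th observation it is the amount $\varepsilon_k\ge0$ by which the decision misses the infimum in (8). Hence

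$$J_T+\Phi(Y_T)-\Phi(Y_0)=hT+\Xi_T+\sum_{\tau_k\le T}\varepsilon_k-W\int_0^T\mathbb M\Phi(Y_{r-})\,(d\Pi_r-\lambda\,dr). \tag{29}$$

The last integral has mean zero under every admissible $\mathbb Q$, because $\mathbb M\Phi$ is bounded.

For $\psi=0$ we have $\mathbb E\Xi_T=0$, and $\mathbb EQ_T$ is bounded by (2). So (12) follows from (29) and (15).

Now let $\psi>0$. We use the entropy inequality $\mathbb E_{\mathbb Q}\xi\le\mathbb D_T+\ln\mathbb Ee^\xi$, valid for variables $\xi$ known at time $T$.

*Upper bound.* Taking $\xi=\psi\Xi_T$ gives $\mathbb E_{\mathbb Q}\Xi_T\le\mathbb D_T/\psi$. Under $\pi^*$, (29) yields

$$\mathbb E_{\mathbb Q}J_T-\mathbb D_T/\psi\le hT+\Phi(Y_0)-\inf\Phi+1.$$

*Lower bound.* For any strategy, $Z^*=e^{\psi\Xi}$ is a positive martingale. By Lemma 2(a) and the continuity of $\Phi$ at $\Gamma\times\{0\}$, it does not jump at depletion times. It therefore jumps only when $Q$ does, and then by the factor $\phi_t^*(\Delta Q_t)$.

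In a Poisson filtration, every local martingale is purely discontinuous and is determined by its initial value and its jumps [21]. So $Z^*$ is the density associated with $\phi^*$. By (15) and (28), $Z_T^*$ has moments of all orders. Hence $\phi^*$ is admissible.

Write $\mathbb E^*$ for expectation under the corresponding measure $\mathbb Q^*$. Then $\mathbb D_T=\psi\mathbb E^*\Xi_T$. For $0<\theta<\theta_*$, the entropy inequality, Lemma 1(b), and (28) give

$$\theta\,\mathbb E^*Q_T\le\mathbb D_T+\theta(Q_0+m_0T)\le\psi\,\mathbb E^*\Phi(Y_T)+K(1+T).$$

Since $\psi\Phi\le\theta q/2+K$, both $\mathbb E^*Q_T$ and $\mathbb D_T$ are at most $K(1+T)$. Jensen's inequality and (15) then give $\mathbb E^*\Phi(Y_T)\le K\ln(2+T)$. By (29),

$$\mathbb E^*J_T-\mathbb D_T/\psi\ge hT-K\ln(2+T). \tag{30}$$

This proves (12), and hence $H=h$. ∎

*Proof of Remark 2.* Put

$$V_t=\int_0^t(Q_r+A)\int(\phi_r^*\ln\phi_r^*-\phi_r^*+1)\,d\nu\,dr,$$

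so that $\mathbb E^*V_t=\mathbb D_t\le K(1+t)$. Use $\phi^*$ until $\sigma=\inf\{t:V_t\ge n(1+t)^3\}$, and use $\phi=1$ afterwards.

Condition (8) of [1] requires $\mathbb E\exp V_{T\wedge\sigma}<\infty$, which holds because $V_{T\wedge\sigma}$ is bounded. Condition (7) requires the compensator of $-\ln Z$ to be integrable. This follows by localization from $\mathbb E\sup_{t\le T}|\Xi_t|<\infty$.

Markov's inequality on unit time intervals gives $\mathbb Q^*(\sigma\le T)\le K/n$ for all $T$. The derivation of (30) applies at $T\wedge\sigma$, and later costs are non-negative. The stopped control therefore earns at least $h(1-K/n)$. Let $n\to\infty$. ∎

*Proof of Remark 4.* Let $\tilde h$ be the constant for the modified penalty. That penalty is smaller, so $H\ge\tilde h$. Conversely, fill the storage at the first observation and then follow the optimal strategy of the modified problem. This adds one bounded term $\varepsilon_1$ to (29), and an expected extra penalty of at most $f(0)\bar LW$. Hence $H\le\tilde h$. ∎

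### A.6 Proof of Proposition 4

(i) Put $k_l=-lo/\bar L$. Then $\mathbb Mk=-o/(\bar LW)$, so $(H_0,k)$ is a super-solution. Propositions 1 and 2 give $H\le H_0$, and $H\ge0$ was shown above.

Suppose that $p(\rho-M_1)>H_0-H$. By (25), the function $k_l+\varphi_p$ is a pointwise super-solution with some bounded continuous $h_2(q)$ that equals $H$ for large $q$. Lemma 4(a) gives $\Phi\le\varphi_p+K$. This proves the upper estimate.

Now assume (16) and $0<p(\rho-M_1)<H_0-H$. Set

$$u(q,s,l)=k_l+\varphi_p(q)-\int_0^s\frac{f(0)-f(\sigma)}{F(r,\sigma)}\,d\sigma.$$

By (16), $\eta=0$ is optimal in $\mathbb Iu$, so $\mathbb Mu=-o/(\bar LW)$. We have $F\partial_su\le0$ everywhere, and $F\partial_su\le f-f(0)$ for $q\ge r$. Thus

$$H+\mathbb Lu+\mathbb Mu-f\le H-H_0+\mathbb L\varphi_p\quad(q\ge r),$$

and the left side is bounded above on $\Omega$. By (25) and Lemma 4(a), $\Phi\ge\varphi_p-K$. This proves (17) when $H<H_0$. When $H=H_0$, it follows from the upper estimate and (15).

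(ii) We have $\Lambda(b)=bM_1/\alpha$, which is infinite if $\alpha=0$. So $M_1>\alpha\rho$ implies $\theta_*<b$, $\Lambda(\theta_*)=\rho\theta_*$, and $\Lambda'(\theta_*)>\rho$.

Take $u=\theta_*q/\psi+\varphi_p$ with $\psi p\ge1$. Bernoulli's inequality gives

$$-\mathbb Lu\ge\frac{\theta_*m_0}{\psi}+p\,\frac{(q+A)\Lambda'(\theta_*)-\rho(q-\underline Q)}{1+q}\ge pc,\qquad c=\min\{\Lambda'(\theta_*)-\rho,\ \rho\underline Q\}>0.$$

Since $\mathbb Mu\le0\le f$, the pair $(pc,u)$ is a pointwise sub-solution. The number $p$ can be arbitrarily large. ∎

## Appendix B

We justify Remark 1. An extremum over a half-ball is also an extremum along $E_0$, so Definition 3.2 implies the definition of [1].

Conversely, let $f$ be continuous and let $u$ be a sub-solution in the sense of [1]. Suppose that $u(\cdot,0,l)-\varphi$ has a local maximum at $q$, which we may take to be strict. Then $u-\varphi-s/\varepsilon$ has local maximizers converging to $(q,0)$. At these points the term $F/\varepsilon$ is non-negative and can be dropped. Letting $\varepsilon\to0$ gives (10). Super-solutions are treated symmetrically.

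For a discontinuous penalty, take $\psi=0$, $\bar L=1$, $A>0$, and

$$f=\chi_{\{s=0\}},\qquad F=F_0(q)\sqrt s,\qquad F_0=\min\{(q-\hat Q)^+,1\}.$$

Let $g(q)$ be smooth and non-decreasing, zero for $q\le\hat Q+1$, and one for $q\ge\hat Q+2$. Then $\mathbb Gg$ is bounded, continuous, and positive on $[0,\hat Q+1]$. Hence $F_0/2+\kappa\mathbb Gg\ge c$ for some $\kappa,c>0$.

For small $\varepsilon$, the pair

$$\big(o/W+\varepsilon c,\ \varepsilon(\kappa g-\sqrt s)\big)$$

is a pointwise sub-solution on both strata. The pair

$$\big(o/W+\varepsilon c/2,\ -\varepsilon c\sqrt s\big)$$

is a pointwise super-solution on $E_+$. No smooth function touches its potential from below on a half-ball centered in $E_0$, so it passes the half-ball test there.

Both potentials are bounded, uniformly continuous, and Lipschitz in $q$, yet the sub-solution has the larger constant. The half-ball test alone is therefore insufficient when $f$ jumps.
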